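# Exact Performance Guarantees for Non-Markovian Homomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homomorphism that merges history-action pairs with $\varepsilon$-close optimal action-values can be solved through a surrogate MDP. With horizon $H=1/(1-\gamma)$, the uplifted policy is known to lose $O(\varepsilon H^2)$, whichever stochastic inverse defines the surrogate. We replace this guarantee, under the same hypothesis and for every inverse, by $\varepsilon H(1+(1+\gamma)\kappa)$. Here $\kappa\in[1,H]$ is the number of runs of the surrogate needed to cover the abstract states that the policy really visits. The bound is attained with equality for every pair of surrogate and true state dynamics. We then determine the worst-case loss, up to constant factors, when the inverse comes from the agent's own experience. If the agent deviates from its greedy policy at rate $c/H$, this loss is $\Theta(\varepsilon H)$ for $c<1$, $\Theta(\varepsilon H\log H)$ for $c=1$, and $\Theta(\varepsilon H^{2-1/c})$ for $c>1$. For such inverses we also obtain a tight guarantee for V-uniform homomorphisms, which have none under arbitrary inverses.

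**Keywords:** homomorphism, non-MDP, surrogate MDP, stochastic inverse, exploration, reinforcement learning.

## 1 Introduction

In General Reinforcement Learning (GRL), the response of the environment may depend on the whole interaction history. No history occurs twice, so the agent must compress its experience. A *homomorphism* does this by mapping history-action pairs to finitely many abstract state-action pairs. The abstract process need not be Markovian. Averaging it against a *stochastic inverse* $B$ nevertheless gives a *surrogate MDP*, whose optimal policy can be uplifted to the environment.

The main theorem of Majeed and Hutter [MH19, Theorem $\psi_{Q^*}$] justifies this procedure. If merged pairs have optimal action-values within $\varepsilon$, then for every $B$ the uplifted policy loses at most $4\varepsilon H^2$, where $H:=1/(1-\gamma)$. For state aggregation the constant is $2$ [Hut16, AHL16]. The order $\varepsilon H^2$ is attained by unfavorable weights [VR06].

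A factor $H$ can be saved by controlling the weights or changing the algorithm. Van Roy [VR06] weights states by the invariant distribution of the very policy whose loss is measured. Petrik and Subramanian [PS14] plan against pessimistic weights. Dong, Van Roy and Zhou [DVZ22] use optimistic Q-learning. Russo [Rus20] uses policy gradients, assuming uniform action-values for all abstract policies.

These results do not say where a given inverse lies between $\varepsilon H$ and $\varepsilon H^2$. The question arises already for an agent that explores occasionally, fits a surrogate to its experience and then acts greedily. The choice of $B$ is left open in [MH19] as the *learning problem*.

**Contributions.** We strengthen the theorem of [MH19] in four ways.

1. For every inverse, the loss is at most $\varepsilon H(1+(1+\gamma)\kappa)$, where the *restart number* $\kappa$ depends only on the abstract state dynamics (Theorem 3). This never exceeds $2\varepsilon H^2$, and it is the exact worst case for every choice of those dynamics (Theorem 4).
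2. The restart number satisfies the sharp inequality $\kappa-1-\ln\kappa\le D_{\rm KL}$, where $D_{\rm KL}$ is the surrogate's discounted prediction error (Theorem 5). Abstraction error and model error therefore multiply.
3. For learned inverses we find the worst-case loss up to constant factors. It has a sharp threshold at exploration rate $1-\gamma$ (Theorem 6).
4. For learned inverses, uniformity of $Q^*$ can be weakened to uniformity of $V^*$ and of one near-optimal action. The resulting bound is again tight (Theorem 7).

Section 2 fixes the setup and Section 3 gives an example. Section 4 introduces the quantities used in the main results of Section 5, and Section 6 discusses those results. Proofs and lemmas are in Appendices A and B, the notation in Appendix C, and the lower-bound constructions in Appendix D.

## 2 Preliminaries

We write $\Delta(X)$ for the distributions on $X$. Measures are row vectors, functions are column vectors, and inequalities between them hold coordinatewise.

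### 2.1 General Reinforcement Learning Framework

Let $\mathcal A,\mathcal O,\mathcal R$ be finite sets of actions, observations and rewards, and let $\mathcal H:=\bigcup_{t\ge0}(\mathcal A\times\mathcal O\times\mathcal R)^t$. An environment is a map $P:\mathcal H\times\mathcal A\to\Delta(\mathcal O\times\mathcal R)$. A policy is a map $\Pi:\mathcal H\to\Delta(\mathcal A)$. Together they induce a transition kernel $P^\Pi$ on $\mathcal H$.

**Assumption 1** (Discounting and rewards). *The discount factor satisfies $\gamma\in(0,1)$, and $\mathcal R\subseteq[0,1]$.*

The expected discounted return of $\Pi$ from $h$ is $V^\Pi(h)\in[0,H]$. The optimal values are the unique bounded solution of
$$Q^*(h,a)=\sum_{o,r}P(or|ha)\big(r+\gamma V^*(haor)\big),\qquad V^*(h)=\max_aQ^*(h,a).$$
Put $\operatorname{gap}(h,a):=V^*(h)-Q^*(h,a)\ge0$. Subtract the Bellman equations of $V^*$ and $V^\Pi$ and iterate $T$ times. This gives the performance difference identity [KL02]:
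$$(V^*-V^\Pi)(h_0)=\mathbb E^\Pi\Big[\sum_{t<T}\gamma^t\operatorname{gap}(h_t,a_t)+\gamma^T(V^*-V^\Pi)(h_T)\Big].\tag{1}$$
For $T=\infty$ the last term disappears. The starting history $h_0$ may have any length.

### 2.2 Homomorphism Setup

A homomorphism is a surjection $\psi:\mathcal H\times\mathcal A\to\mathcal S\times\mathcal B$, where $\mathcal S$ and $\mathcal B$ are finite.

**Assumption 2** (States and available actions). *The first component of $\psi(h,a)$ is a function $f(h)$ of the history. For each $h$ and $b$ there is an $a$ with $\psi(h,a)=(f(h),b)$.*

The first condition is explicit in [MH19]. The second is implicit there, since it is what allows abstract policies to be uplifted. Fix any kernel $U(a|hb)$, possibly deterministic, that is supported on the actions with $\psi(h,a)=(f(h),b)$. The *uplift* of $\pi:\mathcal S\to\Delta(\mathcal B)$ draws $b\sim\pi(\cdot|f(h))$ and then $a\sim U(\cdot|hb)$.

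**Non-MDP homomorphisms.** For $\varepsilon>0$ we consider two conditions.

- $\psi$ is *$\varepsilon$-Q-uniform* if $|Q^*(h,a)-Q^*(h',a')|\le\varepsilon$ whenever $\psi(h,a)=\psi(h',a')$.
- $\psi$ is *$\varepsilon$-V-uniform* if $|V^*(h)-V^*(h')|\le\varepsilon$ whenever $f(h)=f(h')$, and each $s$ has an abstract action $b_s$ with $\operatorname{gap}(h,a)\le\varepsilon$ whenever $\psi(h,a)=(s,b_s)$.

The first is the hypothesis of the main theorem of [MH19]. It implies the second, by (7) and (8) below. The second includes Hutter's aggregations by optimal value and optimal action [Hut16].

## 3 Motivation for Inverse-Dependent Guarantees

The two factors $H$ in the known bound have different origins. The surrogate can misjudge a decision by order $\varepsilon H$, and the agent can repeat that decision for $H$ steps. Along the surrogate's *own* trajectories, however, all its misjudgments together cost only $O(\varepsilon H)$ (Lemma 8). A large loss therefore requires the environment to present a decision much more often than the surrogate predicts.

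**A junction.** Suppose the agent starts at an abstract state $0$ and eventually moves to an absorbing state $1$. The surrogate predicts that it leaves $0$ with probability $\lambda$ per step. In the environment it leaves with probability $\lambda'\le\lambda$. The ratio of true to predicted discounted time at the junction is
$$\frac{1-\gamma+\gamma\lambda}{1-\gamma+\gamma\lambda'}.\tag{2}$$

For $\lambda=1$ and $\lambda'=0$ the ratio is $H$. For $\lambda=1$ and $\lambda'=\frac12$ it is below $2$. In that case Theorem 3 bounds the loss by $5\varepsilon H$, although the transition model is badly wrong. The restart number extends (2) to arbitrary dynamics.

## 4 Key Elements to Go Beyond the Worst Case

### 4.1 The Surrogate MDP and Its Restart Number

A stochastic inverse assigns to each $(s,b)$ a distribution $B(\cdot|sb)$ on $\psi^{-1}(s,b)$. Draw $(h,a)\sim B(\cdot|sb)$ and $(o,r)\sim P(\cdot|ha)$. The surrogate MDP has mean reward $r_B(s,b):=\mathbb E r$, and its transition law $p_B(\cdot|sb)$ is the law of $f(haor)$.

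Let $q^*,v^*$ be its optimal values. Let $\pi^*$ be any optimal stationary policy, possibly stochastic, and let $\breve\Pi$ be its uplift. For $\rho\in\Delta(\mathcal H)$ the loss is
$$\mathcal L(\rho):=\mathbb E_{h\sim\rho}\big[V^*(h)-V^{\breve\Pi}(h)\big].$$
Point masses give the loss at individual histories.

Under $\pi^*$, the surrogate has transition matrix and discounted occupancy matrix
$$M(s,s'):=\sum_b\pi^*(b|s)\,p_B(s'|sb),\qquad G:=\sum_{t\ge0}\gamma^tM^t.$$
In the environment, run $\breve\Pi$ from $h_0\sim\rho$ and put $s_t:=f(h_t)$. The true occupancy is $d(s):=\sum_t\gamma^t\Pr(s_t=s)$. We define the **restart number**
$$\kappa(\rho):=\min\{\|\nu\|_1:\ \nu\ge0,\ \nu G\ge d\}=\max\{dg:\ g\ge0,\ Gg\le1\}.\tag{3}$$
The two expressions agree by linear programming duality. In the first, $\nu(s)$ counts fractional runs of the surrogate started at $s$. Together these runs must visit every state at least as often as one true run does.

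Summing the coordinates of $\nu G\ge d$ gives $\|\nu\|_1\ge1$. The choice $\nu=d$ is feasible because $G\ge I$. Hence
$$1\le\kappa(\rho)\le H.$$
In Section 3, covering the junction forces $\nu(0)$ to be at least (2). That mass also covers state $1$, so $\kappa$ equals (2).

### 4.2 Prediction Error

For $d(s)>0$, define the true discounted transition frequencies
$$\hat M(s,s'):=\frac1{d(s)}\sum_t\gamma^t\Pr(s_t=s,\ s_{t+1}=s').$$
For $d(s)=0$ put $\hat M(s,\cdot):=M(s,\cdot)$. Given a divergence $\operatorname{div}$, set
$$D_{\rm div}:=\gamma\sum_sd(s)\operatorname{div}\big(\hat M(s,\cdot),M(s,\cdot)\big).$$
We use $\operatorname{TV}(\hat p,p)=\frac12\|\hat p-p\|_1$, $\operatorname{hel}(\hat p,p)=\|\sqrt{\hat p}-\sqrt p\|_2^2$ and $\operatorname{KL}(\hat p,p)=\sum\hat p\ln(\hat p/p)$. These errors vanish for an MDP homomorphism. They can also vanish for a non-Markovian process, because $\hat M$ averages over histories.

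### 4.3 Learned Inverses

Let $\mu\in\Delta(\mathcal H)$ give positive mass to every abstract state. It defines the inverse
$$B_\mu(ha|sb):=\mu(h\mid f(h)=s)\,U(a|hb).$$
Let $\pi^*$ be optimal for the resulting surrogate. For $\eta\in(0,1)$, we call $(\mu,\pi^*)$ **$\eta$-greedy** if
$$\mu\ge(1-\eta)\,\mu P^{\breve\Pi}.\tag{4}$$

The main example is the time-weighted experience of an agent, as in [Hut16]. Run the uplift $\Sigma$ of an abstract behavior policy $\sigma$ from a distribution $\rho_0$. For $\beta\in(0,1)$ let
$$\mu:=(1-\beta)\sum_{n\ge0}\beta^n\rho_0(P^\Sigma)^n.\tag{5}$$
If $\sigma$ has full support, $B_\mu$ is the conditional law of the experienced pair $(h,a)$ given its image $(s,b)$. Since $\mu\ge\beta\mu P^\Sigma$, condition (4) holds whenever $\beta\sigma\ge(1-\eta)\pi^*$. This covers two situations.

- An agent that follows $\pi^*$ except with probability $\xi$ has $\eta=1-\beta(1-\xi)$. For long experience, $\beta\to1$, this tends to the exploration rate $\xi$. Such a self-consistent agent always exists (Lemma 11).
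- Any behavior policy with $\sigma\ge\sigma_{\min}>0$ has $\eta=1-\beta\sigma_{\min}$. No self-consistency is needed.

Our bounds for learned inverses use
$$m:=\max\{\eta,1-\gamma\},\qquad K(x):=\sum_{t\ge0}\gamma^t\min\{1,\ x(1-\eta)^{-t}\}.\tag{6}$$
Lemma 10 evaluates $K$.

## 5 Main Results

### 5.1 Q-Uniform Homomorphisms with Any Inverse

The first theorem has the same hypothesis and concerns the same policy as the main theorem of [MH19].

**Theorem 3** ($\psi_{Q^*\kappa}$). *Let $\psi$ be $\varepsilon$-Q-uniform and let $B$ be any stochastic inverse.*

*(i) For all $\psi(h,a)=(s,b)$, we have $|Q^*(h,a)-q^*(s,b)|\le\varepsilon H$ and $|V^*(h)-v^*(s)|\le\varepsilon H$.*

*(ii) For every $\rho\in\Delta(\mathcal H)$,*
$$0\le\mathcal L(\rho)\le\frac{\varepsilon}{1-\gamma}\big(1+(1+\gamma)\kappa(\rho)\big).$$

*Proof.* See Appendix A.

Substituting the largest possible value $\kappa=H$ gives exactly $2\varepsilon H^2$. This case and part (i) are Hutter's bounds [Hut16, Theorem 7] carried over to homomorphisms. The new content is the dependence on $\kappa$, which cannot be improved for any dynamics.

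**Theorem 4** ($\psi_{Q^*\kappa=}$). *Let $M$ be any stochastic matrix on a finite set $\mathcal S_0$. Let $(s_t)$ be any stochastic process on $\mathcal S_0$, and let $\varepsilon H\le\frac14$. There are an environment, an $\varepsilon$-Q-uniform homomorphism onto $(\mathcal S_0\cup\{\top\})\times\{0,1\}$, an inverse $B$, an optimal policy $\pi^*$ and a distribution $\rho$ such that:*

*(i) under $\pi^*$ the surrogate moves on $\mathcal S_0$ according to $M$;*

*(ii) the true abstract states under $\breve\Pi$, started from $\rho$, have the law of $(s_t)$;*

*(iii) the upper bound of Theorem 3(ii) is an equality.*

*Proof.* See Appendix D.

The next theorem bounds $\kappa$ by how well the surrogate predicts.

**Theorem 5** ($\psi_{Q^*D}$). *For every $B$ and $\rho$, the restart number $\kappa=\kappa(\rho)$ satisfies*
$$\kappa\le1+D_{\rm TV},\qquad \kappa\le\tfrac32+\tfrac{19}2D_{\rm hel},\qquad \kappa-1-\ln\kappa\le D_{\rm KL}.$$
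*In particular, if $\psi$ is $\varepsilon$-Q-uniform, then*
$$\mathcal L(\rho)\le\varepsilon H\Big(2+\gamma+(1+\gamma)\big(\sqrt{2D_{\rm KL}}+D_{\rm KL}\big)\Big).$$
*For every $c>1$ there is a sequence of examples with $\kappa\to c$ and $D_{\rm KL}\to c-1-\ln c$.*

*Proof.* See Appendix A.

For instance, suppose $|\hat M-M|\le\sqrt{1-\gamma}\,M$ entrywise. Bounding KL by the $\chi^2$-divergence gives $D_{\rm KL}\le1$, so the loss is below $8\varepsilon H$. Relative model errors of order $H^{-1/2}$ thus already give a loss linear in the horizon.

### 5.2 Q-Uniform Homomorphisms with a Learned Inverse

For learned inverses, the exploration rate alone controls the restart number. No mixing or coverage assumption on the environment is needed.

**Theorem 6** ($\psi_{Q^*\eta}$).

*(i) If $\psi$ is $\varepsilon$-Q-uniform and $(\mu,\pi^*)$ is $\eta$-greedy, then*
$$\kappa(\mu)\le K(m)\qquad\text{and}\qquad\mathcal L(\mu)\le3\varepsilon HK(m).$$

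*(ii) Let $\eta\le\frac12$, $\varepsilon H\le1$ and $\beta\in(1-\eta,1)$. There is an instance of (i) with four abstract states, two abstract actions, a unique $\pi^*$ and $\mu$ of the form (5), for which*
$$\mathcal L(\mu)\ge\tfrac{\gamma}{144}\,\varepsilon HK(m).$$

*Proof.* See Appendices A and D.

Take $\eta=c(1-\gamma)$ with $c$ fixed, $H\to\infty$ and $\varepsilon H\le1$. Lemma 10 gives the following worst-case losses, with constants depending only on $c$.

| Exploration rate | Worst-case loss |
|---|---|
| $c<1$ | $\Theta(\varepsilon H)$ |
| $c=1$ | $\Theta(\varepsilon H\log H)$ |
| $c>1$ | $\Theta(\varepsilon H^{2-1/c})$ |

Fewer than one deviation per effective horizon costs only a constant factor. Beyond that rate, the exponent rises continuously from $1$ towards the exponent $2$ of [MH19].

### 5.3 V-Uniform Homomorphisms with a Learned Inverse

With an arbitrary inverse, V-uniformity gives no loss bound that vanishes as $\varepsilon\to0$. The counterexample is due to Leike [Hut16, Theorem 10]. It relies on a tuned $B$, a point examined further in [Maj21]. Majeed and Hutter [MH21] restore a guarantee by refining the states so that they also record the whole set of near-optimal actions. Learned inverses need no such refinement.

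**Theorem 7** ($\psi_{V^*\eta}$).

*(i) If $\psi$ is $\varepsilon$-V-uniform and $(\mu,\pi^*)$ is $\eta$-greedy, then*
$$\mathcal L(\mu)\le K(4\varepsilon Hm).$$

*(ii) For the parameters of Theorem 6(ii), there is an instance of (i), of the same size and form as there, with*
$$\mathcal L(\mu)\ge\tfrac{\gamma}{288}K(4\varepsilon Hm).$$

*Proof.* See Appendices A and D.

For $\eta\le(1-\gamma)/2$ the loss is at most $8\varepsilon H$. The threshold $1-\gamma$ now governs the dependence on $\varepsilon$. For fixed $\gamma$ and $\eta\le\frac12$, the worst-case loss as $\varepsilon\to0$ is
$$\Theta(\varepsilon)\ \text{ if }\eta<1-\gamma,\qquad \Theta\big(\varepsilon\log\tfrac1\varepsilon\big)\ \text{ if }\eta=1-\gamma,\qquad \Theta\big(\varepsilon^{\ln\gamma/\ln(1-\eta)}\big)\ \text{ if }\eta>1-\gamma.$$
The upper bounds hold for all $\eta<1$. Hence even the experience of a uniformly random abstract policy gives a loss that vanishes with $\varepsilon$.

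## 6 Discussion, Outlook and Conclusion

The supremum of the loss over all environments and inverses remains $2\varepsilon H^2$. Theorem 4 attains this value at the junction with $\lambda=1$ and $\lambda'=0$. Any better guarantee for the uplifted policy must therefore use information about the instance. Theorem 3 is the best possible one in terms of the two state dynamics.

**Versus on-policy weighting.** The limiting case $\eta=0$ of (4) is an invariant distribution, and the cancellation in Lemma 9 is then Van Roy's [VR06]. His bounds concern the policy that generates the weights. Theorems 6 and 7 concern the greedy policy when the weights come from a different, exploring policy. This difference produces the threshold.

**Versus concentrability.** Occupancy ratios are a standard tool [KL02], and ratios computed in an aggregated model appear in offline evaluation [JRSW24]. By (3), $\kappa$ is also such a ratio. It compares the true and surrogate occupancies of a single policy, on abstract states only, and is minimized over the surrogate's starting distribution. Neither the true optimal policy nor a ratio over histories enters.

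**Versus model-similarity bounds.** Simulation-type bounds, including those based on KL divergence [CMO21] or occupancy-weighted errors [ML26], multiply the transition error by the whole range of values. In Theorem 5 it is multiplied by $\varepsilon H$. The bound therefore vanishes as $\varepsilon\to0$, however non-Markovian the homomorphism is.

### 6.1 Outlook

**Learning problem.** Theorems 6 and 7 describe surrogates built from exact expectations, and they average the loss over experienced histories. We do not prove that a learning rule converges to a self-consistent solution. Finite-sample versions are also left open.

**Discovery problem.** By convexity, $D_{\rm KL}$ is at most the discounted redundancy of coding the abstract state sequence with $M$. Feature reinforcement learning selects maps by code length [Hut09]. Theorem 5 converts this redundancy into value at a rate of order $\varepsilon H$ per nat, which may be useful in designing selection criteria.

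### 6.2 Conclusion

The cost of a stochastic inverse is measured exactly by its restart number. For inverses learned with exploration rate at most a fixed fraction $c<1$ of $1-\gamma$, the loss is linear in the horizon. This holds even for V-uniform homomorphisms.

## Appendix A: Omitted Proofs

For a function $L$ on $\mathcal S\times\mathcal B$, write
$$\ell(s):=\max_bL(s,b),\qquad g_L(s):=\ell(s)-\sum_b\pi^*(b|s)L(s,b)\ge0,\qquad\delta_L:=L-r_B-\gamma p_B\ell .$$
Let $(h,a)\sim B(\cdot|sb)$ and let $h'$ be the next history. Averaging the Bellman equation of $Q^*$ gives
$$\delta_L(s,b)=\gamma\,\mathbb E\big[V^*(h')-\ell(f(h'))\big]-\mathbb E\big[Q^*(h,a)-L(s,b)\big].\tag{$*$}$$
A bar over a measure on $\mathcal H$ denotes its image under $f$.

### A.1 Proof of Theorem 3

Take $L(s,b):=\inf\{Q^*(h,a):\psi(h,a)=(s,b)\}$. By Q-uniformity and Assumption 2, for all $\psi(h,a)=(s,b)$,
$$0\le Q^*(h,a)-L(s,b)\le\varepsilon,\qquad 0\le V^*(h)-\ell(s)\le\varepsilon.\tag{7}$$
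Hence
$$\operatorname{gap}(h,a)\le\varepsilon+\ell(s)-L(s,b).\tag{8}$$
By $(*)$ and (7), $-\varepsilon\le\delta_L\le\gamma\varepsilon$. Lemma 8 then yields
$$-\varepsilon H\le L-q^*\le\gamma\varepsilon H,\qquad Gg_L\le(1+\gamma)\varepsilon H.$$

**(i)** Add (7) to the first of these bounds and use $\varepsilon+\gamma\varepsilon H=\varepsilon H$. Maximizing over actions gives the bound for $V^*$.

**(ii)** The function $g_L/((1+\gamma)\varepsilon H)$ is feasible for the maximum in (3). By (1) and (8),
$$\mathcal L(\rho)\le\varepsilon H+d\,g_L\le\varepsilon H+(1+\gamma)\varepsilon H\,\kappa(\rho).\qquad\blacksquare$$

### A.2 Proof of Theorem 5

Let $g$ attain the maximum in (3) and put $u:=Gg$. Then $0\le u\le1$ and $g=u-\gamma Mu$. The definition of $\hat M$ gives $d=\bar\rho+\gamma d\hat M$.

Let $\varphi$ be smooth, concave and nondecreasing on $[0,1]$, with $\varphi(0)=0$. Suppose that for some constant $C$ and all distributions $\hat p,p$ on $\mathcal S$,
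$$\hat p\,\varphi(u)\le\varphi(pu)+C\operatorname{div}(\hat p,p).\tag{9}$$
Concavity gives, coordinatewise,
$$\gamma\varphi(Mu)\le\varphi(\gamma Mu)=\varphi(u-g)\le\varphi(u)-\varphi'(1)g.$$
Applying (9) to the rows of $\hat M$ and $M$, we obtain
$$\varphi'(1)g(s)\le\varphi(u(s))-\gamma\big(\hat M\varphi(u)\big)(s)+\gamma C\operatorname{div}\big(\hat M(s,\cdot),M(s,\cdot)\big).$$
Sum this against $d$ and use $d(I-\gamma\hat M)=\bar\rho$. The result is
$$\varphi'(1)\,\kappa\le\varphi(1)+C\,D_{\rm div}.\tag{10}$$
We now make three choices of $\varphi$.

**Total variation.** For $\varphi(x)=x$, inequality (9) holds with $C=1$. This gives the first bound.

**Hellinger distance.** We trade the distance against a variance, as in first-order regret analyses such as [FK21]. Let $\varphi(x)=2x-x^2/2$ and $F:=\varphi(u)-\varphi(pu)$. Then
$$F\le\tfrac32,\qquad pF=-\tfrac12\operatorname{Var}_p(u),\qquad p(F^2)\le4\operatorname{Var}_p(u).$$
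Write $\hat p-p=(\sqrt{\hat p}-\sqrt p)^2+2(\sqrt{\hat p}-\sqrt p)\sqrt p$ and use $2xy\le8x^2+y^2/8$. This gives
$$\hat pF\le pF+\big(\tfrac32+8\big)\operatorname{hel}(\hat p,p)+\tfrac18p(F^2)\le\tfrac{19}2\operatorname{hel}(\hat p,p).$$
So (9) holds with $C=\frac{19}2$. Since $\varphi'(1)=1$ and $\varphi(1)=\frac32$, the second bound follows.

**KL divergence.** The logarithmic potential here is modeled on Khasminskii's exponential moment bound. Let $\varphi(x)=\ln(1+(\kappa-1)x)$. The Donsker–Varadhan inequality $\hat pF\le\ln(p\,e^F)+\operatorname{KL}(\hat p,p)$, applied to $F=\varphi(u)$, is (9) with $C=1$. Since $\varphi'(1)=(\kappa-1)/\kappa$ and $\varphi(1)=\ln\kappa$, inequality (10) reads $\kappa-1\le\ln\kappa+D_{\rm KL}$.

The function $k\mapsto k-1-\ln k$ increases on $[1,\infty)$. At $k=1+x+x^2/2$ with $x\ge0$ it is at least $x^2/2$, because $k\le e^x$. Hence $\kappa\le1+\sqrt{2D_{\rm KL}}+D_{\rm KL}$, and Theorem 3 gives the loss bound.

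**Sharpness.** Take the junction with $\lambda=\sqrt{1-\gamma}$ and $\lambda'=\lambda/c$, realized by Theorem 4, and let $\gamma\to1$. By (2), $\kappa\to c$. Moreover $d(0)\sim c/\lambda$. The KL divergence is $(\lambda/c)(c-1-\ln c)+O(\lambda^2)$ at state $0$ and zero at state $1$. Thus $D_{\rm KL}\to c-1-\ln c$. $\blacksquare$

### A.3 Proof of Theorem 6(i)

Let $g\ge0$ and $Gg\le1$, so that $g\le1$. Run $\breve\Pi$ from $h_0\sim\mu$. By Lemma 9,
$$\mathbb E\,g(s_t)\le\min\{1,\ m(1-\eta)^{-t}\}.$$
Summing with weights $\gamma^t$ gives $dg\le K(m)$. Hence $1\le\kappa(\mu)\le K(m)$, and Theorem 3 gives the loss bound. $\blacksquare$

### A.4 Proof of Theorem 7(i)

Let $L(s,b)$ be the $B_\mu(\cdot|sb)$-average of $Q^*$, and let $\bar V(s):=\mathbb E_\mu[V^*(h)\mid f(h)=s]$. The history marginal of $B_\mu(\cdot|sb)$ does not depend on $b$. Therefore $L(s,b)\le\bar V(s)$ for all $b$, and $L(s,b_s)\ge\bar V(s)-\varepsilon$. It follows that
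$$0\le\bar V-\ell\le\varepsilon,\qquad-\varepsilon\le V^*(h)-\ell(f(h))\le2\varepsilon\quad\text{for all }h.$$

The second expectation in $(*)$ is zero, so $-\gamma\varepsilon\le\delta_L\le2\gamma\varepsilon$. Lemma 8 gives $Gg_L\le3\gamma\varepsilon H$. Lemma 9(ii) then gives $\bar\mu g_L\le3\gamma\varepsilon Hm$. Since $Hm\ge1$, the first step of $\breve\Pi$ from $h_0\sim\mu$ satisfies
$$\mathbb E\operatorname{gap}(h_0,a_0)=\bar\mu(\bar V-\ell+g_L)\le4\varepsilon Hm=:x.$$

Gaps are nonnegative, so Lemma 9(i) gives $\mathbb E\operatorname{gap}(h_t,a_t)\le x(1-\eta)^{-t}$. Let $T$ be the first $t\ge0$ at which this bound is at least $1$. By (1) and $V^*-V^{\breve\Pi}\le H$,
$$\mathcal L(\mu)\le\sum_{t<T}\gamma^tx(1-\eta)^{-t}+\gamma^TH=K(x).\qquad\blacksquare$$

## Appendix B: Lemmas

The first lemma bounds the total misjudgment along the surrogate's own trajectories.

**Lemma 8** ($Gg_L$). *If $\delta_-\le\delta_L\le\delta_+$ for constants $\delta_\pm$, then*
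$$\delta_-H\le L-q^*\le\delta_+H\qquad\text{and}\qquad Gg_L\le(\delta_+-\delta_-)H.$$

*Proof.* The equation $L=r_B+\delta_L+\gamma p_B\ell$ says that $L$ is the optimal action-value function of the surrogate with rewards $r_B+\delta_L$. This change of rewards shifts every return by an amount in $[\delta_-H,\delta_+H]$. That proves the first claim, and also $\ell-v^*\le\delta_+H$.

Now average the same equation over $\pi^*$, and write $r^\pi,\delta^\pi$ for the averages of $r_B,\delta_L$. We get $(I-\gamma M)\ell=r^\pi+\delta^\pi+g_L$. Since $Gr^\pi=v^*$,
$$Gg_L=\ell-v^*-G\delta^\pi\le\delta_+H-\delta_-H.\qquad\blacksquare$$

**Lemma 9** ($\eta$-greedy experience). *Let $(\mu,\pi^*)$ be $\eta$-greedy.*

*(i) For all $t\ge0$, $\mu(P^{\breve\Pi})^t\le(1-\eta)^{-t}\mu$.*

*(ii) If $g\ge0$ and $Gg\le1$, then $\bar\mu g\le m$.*

*Proof.* Part (i) follows by iterating (4).

For (ii), the definition of $B_\mu$ shows that the image of $\mu P^{\breve\Pi}$ under $f$ is $\bar\mu M$. By (4), the measure $\nu:=\bar\mu-(1-\eta)\bar\mu M$ is nonnegative, and its mass is $\eta$. With $u:=Gg\in[0,1]^{\mathcal S}$,
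$$\bar\mu g=\bar\mu u-\gamma\bar\mu Mu=\nu u+(1-\eta-\gamma)\bar\mu Mu\le\eta+\max\{0,1-\eta-\gamma\}=m.\qquad\blacksquare$$

**Lemma 10** (Size of $K$). *The function $K$ is nondecreasing and concave on $[0,\infty)$, with $K(0)=0$. Let $0<x<1$ and $\alpha:=\ln\gamma/\ln(1-\eta)$.*

*(i) If $\eta<1-\gamma$, then $Hx\le K(x)\le x/(1-\gamma-\eta)$.*

*(ii) If $\eta=1-\gamma$, then $x\log_\gamma x\le K(x)\le x(\log_\gamma x+1+H)$.*

*(iii) If $\eta>1-\gamma$, then $\gamma Hx^\alpha\le K(x)\le\big(H+\frac1{\eta-1+\gamma}\big)x^\alpha$.*

*For $\eta=c/H$ and $H\to\infty$, the value $K(m)$ is $\Theta(1)$ if $c<1$, $\Theta(\log H)$ if $c=1$, and $\Theta(H^{1-1/c})$ if $c>1$.*

*Proof.* Each summand of (6) is nondecreasing and concave in $x$ and vanishes at $0$. Put $\omega:=\gamma/(1-\eta)$. The $t$-th summand lies between $x\gamma^t$ and $x\omega^t$, which gives (i).

With $T:=\lceil\ln x/\ln(1-\eta)\rceil$ we have
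$$K(x)=x\sum_{t<T}\omega^t+H\gamma^T,\qquad\gamma x^\alpha\le\gamma^T\le x^\alpha,\qquad x\omega^T\le\frac{\gamma^T}{1-\eta}.$$
For $\omega=1$ this gives (ii). For $\omega>1$ the first term of $K(x)$ is at most $x\omega^T/(\omega-1)\le\gamma^T/(\eta-1+\gamma)$, which gives (iii).

For the last claim, substitute $x=\max\{c,1\}/H$ and $\alpha=1/c+O(1/H)$. $\blacksquare$

The last lemma is a standard fixed-point argument, cf. [dFVR00, VR06].

**Lemma 11** (Existence). *Let $\beta,\xi\in(0,1)$, and let $\rho_0$ give positive mass to every abstract state. There is a policy $\pi$ that is optimal for the surrogate learned through (5) from the behavior $\sigma=(1-\xi)\pi+\xi/|\mathcal B|$.*

*Proof.* Each term of (5) is $\ell_1$-continuous in $\pi$, and the series converges uniformly. Also $\bar\mu\ge(1-\beta)\bar\rho_0>0$. So the surrogate and its $q^*$ are continuous in $\pi$. Assign to $\pi$ the set of policies supported on the maximizers of this $q^*$. The sets are nonempty and convex, and the correspondence has a closed graph. Kakutani's theorem on $\Delta(\mathcal B)^{\mathcal S}$ gives a fixed point. $\blacksquare$

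## Appendix C: List of Notation

| Symbol | Explanation |
|---|---|
| $H$ | effective horizon $1/(1-\gamma)$ |
| $\psi,\ f,\ U$ | homomorphism, its state map, uplift kernel |
| $B,\ B_\mu$ | arbitrary and learned stochastic inverse |
| $\pi^*,\ \breve\Pi,\ \mathcal L$ | surrogate-optimal policy, its uplift, its loss |
| $M,\ G$ | surrogate transition and occupancy matrices |
| $\hat M,\ d$ | true abstract transition frequencies and occupancy |
| $\kappa,\ D_{\rm div}$ | restart number, discounted prediction error |
| $\eta,\ m,\ K$ | exploration parameter and the quantities in (6) |

## Appendix D: Example Aggregations

In both constructions each history carries a *label*, which is its last observation. The empty history is given a label separately.

### D.1 Proof of Theorem 4

Let $g$ attain the maximum in (3) for the given matrix and process. Put $u:=Gg\in[0,1]^{\mathcal S_0}$ and $w:=(1+\gamma)\varepsilon H$. Note that $u-g=\gamma Mu\ge0$.

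Take $\mathcal A=\mathcal B=\{0,1\}$. The labels, for $s\in\mathcal S_0$, and a function $Q$ on label-action pairs are as follows.

| Label $x$ | $Q(x,0)$ | $Q(x,1)$ |
|---|---|---|
| $(s,\mathrm{low})$ | $w(u-g)(s)$ | $wu(s)$ |
| $(s,\mathrm{high})$ | $w(u-g)(s)+\varepsilon$ | $wu(s)+\varepsilon$ |
| $(s,\mathrm{run})$ | $w(u-g)(s)$ | $wu(s)+\varepsilon$ |
| $(\top,\mathrm{low})$ | $0$ | $0$ |
| $(\top,\mathrm{high})$ | $\varepsilon$ | $\varepsilon$ |

Let $V(x):=\max_aQ(x,a)=Q(x,1)$. The homomorphism keeps the action and the first component of the label.

**Environment.** The empty history has label $(\top,\mathrm{low})$, and the first observation is uniform over all labels. Afterwards the transitions are these.

- Action $1$, and either action at $\top$, leads to $(\top,\mathrm{high})$.
- Action $0$ at $(s,\mathrm{low})$ or $(s,\mathrm{high})$ leads to $(s',\mathrm{low})$ with $s'\sim M(s,\cdot)$.
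- Action $0$ at $(s,\mathrm{run})$ leads to $(s',\mathrm{run})$. Here $s'$ has the conditional law of the given process, given the states in the current unbroken sequence of run labels. If that sequence has probability zero, the law is arbitrary.

As in potential-based shaping [NHR99], a transition from $x$ to $x'$ under $a$ pays $\frac12+Q(x,a)-\gamma V(x')$. Since $0\le Q\le w+\varepsilon=2\varepsilon H\le\frac12$, these finitely many rewards lie in $[0,1]$. The bounded function $Q+H/2$ solves the Bellman optimality equation, so it equals $Q^*$. The table shows that $\psi$ is $\varepsilon$-Q-uniform.

**Surrogate.** Concentrate $B$ on histories of length one. Use label $(s,\mathrm{high})$ for the pair $(s,0)$, label $(s,\mathrm{low})$ for $(s,1)$, and label $(\top,\mathrm{low})$ for both pairs at $\top$. Omitting the constant $\frac12$,
$$r_B(s,0)=\varepsilon,\qquad r_B(s,1)=wu(s)-\gamma\varepsilon,\qquad r_B(\top,\cdot)=-\gamma\varepsilon.$$

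The policy $\pi^*\equiv0$ moves on $\mathcal S_0$ according to $M$. Its value is $\varepsilon H$ on $\mathcal S_0$ and $-\gamma\varepsilon H$ at $\top$. Taking action $1$ at $s$ is worth $wu(s)-\gamma\varepsilon H\le\varepsilon H$. Hence $\pi^*$ is optimal.

**Loss.** Let $\rho$ be supported on histories of length one, with label $(s_0,\mathrm{run})$ and $s_0$ distributed as in the given process. Under $\breve\Pi$ the abstract states follow that process, and the gap at time $t$ is $\varepsilon+wg(s_t)$.

Under $\pi^*$, the state $\top$ is disconnected from $\mathcal S_0$ in the surrogate, and $d(\top)=0$. It therefore does not affect $\kappa$. By (1),
$$\mathcal L(\rho)=\varepsilon H+w\,dg=\varepsilon H\big(1+(1+\gamma)\kappa(\rho)\big).\qquad\blacksquare$$

Ties are inessential. Scaling $g$ by a factor just below $1$ makes action $0$ strictly optimal on $\mathcal S_0$ and changes the loss arbitrarily little.

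### D.2 Proofs of Theorems 6(ii) and 7(ii)

The construction has a trap that is reached only after $T$ greedy steps in a row. The trap shares its abstract state with a harmless decoy $\diamond$. The two theorems use different parameters.

| | $z_\diamond$ | $z_T$ | $\theta_0$ |
|---|---|---|---|
| Theorem 6 | $\gamma\varepsilon H/12$ | $\gamma\varepsilon H/12$ | $\eta$ |
| Theorem 7 | $0$ | $1$ | $\gamma\varepsilon H\eta/6$ |

Let $T\ge1$ be the least integer with $\theta:=(1-\eta)^T\le\theta_0$. Since $\eta\le\frac12$, we have $\theta\ge\theta_0/2$.

**Environment.** The labels are $\top,\bot,\diamond,0,1,\dots,T$, and the empty history has label $\top$. The abstract states are $\top$, $\bot$, $W=\{0,\dots,T-1\}$ and $X=\{\diamond,T\}$.

There are three actions: $+$, $-$ and *reset*. The first two are merged into the abstract action *go*, and $U$ chooses between them uniformly.

- *Reset* draws the next label uniformly from $\{\top,\diamond,0\}$.
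- *Go* sends $\diamond$ to $\bot$, sends $j<T$ to $j+1$, and fixes $\top$, $\bot$ and $T$.

The reward is $1$ minus the following cost, which lies in $[0,1]$.

| Label | $+$ | $-$ | reset |
|---|---|---|---|
| $\top$ | $0$ | $\varepsilon$ | $\varepsilon H$ |
| $\bot,0,\dots,T-1$ | $0$ | $0$ | $\varepsilon H$ |
| $\diamond$ | $z_\diamond$ | $z_\diamond$ | $0$ |
| $T$ | $z_T$ | $z_T$ | $0$ |

Every label has a free action. So $V^*\equiv H$, and the gap equals the cost. The homomorphism is $\varepsilon$-V-uniform, with $b_X=\text{reset}$ and $b_s=\text{go}$ elsewhere. When $z_\diamond=z_T$ it is also $\varepsilon$-Q-uniform.

**Experience.** Let $\rho_0$ be the law of the history after one reset from the empty history. Let $\sigma$ choose *go* with probability $(1-\eta)/\beta$ in every state, and define $\mu$ by (5).

The label distribution of $\mu$ equals $\eta$ times the reset distribution plus $1-\eta$ times its own image under *go*. Solving this equation gives
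$$\mu(\top)=\tfrac13,\qquad\mu(\diamond)=\tfrac\eta3,\qquad\mu(\bot)=\tfrac{1-\eta}3,\qquad\mu(\{j,\dots,T\})=\tfrac13(1-\eta)^j.$$

**Surrogate.** Let $J$ be the surrogate's discounted cost of always choosing *go*. Then $J(\bot)=0$ and $J(\top)=\varepsilon H/2$. Within $X$, the decoy and the trap have weights proportional to $\eta$ and $\theta$. For both parameter choices,
$$J(X)=\frac{\eta z_\diamond+\theta z_T}{\eta+(1-\gamma)\theta}<z_\diamond+\frac{\theta_0z_T}\eta=\frac{\gamma\varepsilon H}6.$$
Also $J(W)\le J(X)$, because *go* is free at $W$ and leads only to $W$ or $X$.

A single reset at $X$, followed by *go* forever, costs at least $\gamma J(\top)/3=\gamma\varepsilon H/6>J(X)$. At any other state $s$ it costs at least $\varepsilon H>J(s)$. So $\pi^*\equiv\text{go}$ is the unique optimal policy. Since $\beta\sigma\ge(1-\eta)\pi^*$, the pair $(\mu,\pi^*)$ is $\eta$-greedy.

**Loss.** Run $\breve\Pi$ from $\mu$. At time $t$ the label is $\top$ with probability $\frac13$, and it is $T$ with probability $\frac13\min\{1,\theta(1-\eta)^{-t}\}$. By (1),
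$$\mathcal L(\mu)\ge\frac{\varepsilon H}6+\frac{z_T}3K(\theta).\tag{11}$$

Suppose first that $\eta\ge(1-\gamma)/2$, so that $\eta\ge m/2$. By concavity, $K(\lambda x)\ge\lambda K(x)$ for $\lambda\in[0,1]$.

- For Theorem 6 we have $\theta\ge m/4$. The second term of (11) is then at least $\gamma\varepsilon HK(m)/144$.
- For Theorem 7 we have $\theta\ge\frac{\gamma}{96}\cdot4\varepsilon Hm$. The second term is then at least $\gamma K(4\varepsilon Hm)/288$.

Suppose instead that $\eta<(1-\gamma)/2$. Then $m=1/H$, and Lemma 10(i) gives $K(m)\le2$ and $K(4\varepsilon Hm)\le8\varepsilon H$. The first term of (11) already exceeds both claimed bounds. $\blacksquare$
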